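\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathsf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\jb}[1]{\langle #1 \rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp error probabilities of importance-tempered MCMC\\ with heavy-tailed targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
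We find the exact order of the probability that the importance-tempered random-walk Metropolis (RWM) estimator, after $n$ iterations from a fixed point, errs by more than a fixed tolerance.
The target is a smooth density on $\bbR^d$ with regular tails of order $\|x\|^{-\gamma}$, where $m = \gamma - d > 0$, and the proposal has a finite third moment.
The test function is $O(\|x\|^s)$ with $0 \le s < m$; for the lower bounds, it must exceed its mean plus the tolerance by a multiple of $\|x\|^s$ outside a ball.
Among inverse temperatures $\beta \in (d/\gamma, 1]$, the best order is $n^{-(m-s)/2}$, attained exactly when $s \le \gamma(1-\beta) < s+2$.
For $s = 0$, tempering is polynomially \emph{worse} than standard RWM if and only if $d/\gamma < \beta < (\gamma-2)/\gamma$. This is the range in which Zhou proved uniform ergodicity of the associated continuous-time chain.
Other weighting schemes cannot improve the best exponent.
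For every reversible chain with bounded mean squared jumps, locally bounded weights and a minorization condition on balls, the error probability exceeds a multiple of $(n \log n)^{-(m-s)/2}$ for infinitely many $n$.
We construct a sampler that attains this bound, including the logarithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Error probabilities of importance-tempered RWM}

Consider the problem of computing $\Pi(f) = \int f \,\dd \Pi$, where $\Pi$ has a positive density $\pi$ on $\bbR^d$ with tails of order $\|x\|^{-\gamma}$.
Importance-tempered RWM fixes $\beta \in (d/\gamma, 1]$ and simulates a Metropolis chain $(X_i)_{i \ge 0}$ whose stationary distribution $\Pi_\beta$ has density $\pi_\beta \propto \pi^\beta$. From $y$, the chain proposes $y + \sigma Z$, where $\sigma > 0$ and $Z$ has a symmetric density $\kappa$. The output is
\begin{equation}\label{eq:snis}
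\widetilde\Pi_n(f) = \frac{\sum_{i=1}^n w(X_i) f(X_i)}{\sum_{i=1}^n w(X_i)}, \qquad w = \frac{\pi}{\pi_\beta}.
\end{equation}
The choice $\beta = 1$ gives standard RWM.

Zhou~\cite{zhou} analyzed this algorithm through the continuous-time chain $(Y_t)_{t \ge 0}$ that stays at $X_i$ for an exponential time with mean $w(X_i)$. For a class of radial targets that includes the $t$-distributions with more than two degrees of freedom, \cite[Thm.~1]{zhou} shows that $(Y_t)_{t \ge 0}$ is uniformly ergodic if and only if
\begin{equation}\label{eq:window}
d/\gamma < \beta < \beta^*, \qquad \beta^* \coloneqq (\gamma-2)/\gamma.
\end{equation}
That theorem measures time by accumulated weight, and as noted in~\cite{zhou}, it does not control the number of iterations. In the simulations reported there, some runs collect very little weight and are removed before variances are compared. All of the removed runs have $\beta$ in the range~\eqref{eq:window}.

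We ask how much of the gain can be carried over to a fixed number of iterations. Our criterion is the error probability
\begin{equation}\label{eq:en}
e_n = \bbP_x\bigl( |\widetilde\Pi_n(f) - \Pi(f)| > \epsilon \bigr),
\end{equation}
where the initial state $X_0 = x$ and the tolerance $\epsilon > 0$ are fixed. It determines how long a run must be to reach a given accuracy with high confidence.

\subsection{Main results}

Write $m = \gamma - d$ and $u = \gamma(1-\beta)$, so that $0 \le u < m$ and the weight decays like $\|x\|^{-u}$. Suppose that $|f|$ grows at most like $\|x\|^s$, where $0 \le s < m$, and that $f - \Pi(f) - \epsilon$ is at least a positive multiple of $\|x\|^s$ outside a ball. The basic examples are $\|x\|^s$ with $s > 0$ and, for $s = 0$ and small $\epsilon$, the indicator of the complement of a ball.

For smooth targets with regular polynomial tails and proposals with a finite third moment, Theorem~\ref{th:exact} determines $e_n$ up to constant factors for every $\beta$. The best order is $n^{-(m-s)/2}$, and it is attained exactly when $s \le u < s+2$. If $s > 0$, this improves on standard RWM, whose order is $n^{-(m-s)/(s+2)}$. If $s = 0$, no temperature improves the order of standard RWM, and throughout the range~\eqref{eq:window} the error probability is larger by a factor of order
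\[
n^{\gamma(\beta^* - \beta)/2}.
\]
The loss is $\log n$ at $\beta = \beta^*$ and is bounded for $\beta > \beta^*$. Thus, for these bounded functions, the temperatures that give uniform ergodicity are exactly those that lose a power of $n$. Discarding the first half of the run makes the error probability larger by a further factor of order $n$ in that range; see Corollaries~\ref{co:price} and~\ref{co:burn}.

One might hope to do better with an auxiliary distribution tailored to $\Pi$ and $f$, or with a different transition rule. Theorem~\ref{th:lower} shows that the exponent $(m-s)/2$ cannot be improved in this way. For every reversible chain with bounded mean squared jumps, locally bounded weights and a minorization condition on balls,
\[
\limsup_{n \to \infty} \, (n \log n)^{(m-s)/2} e_n > 0.
\]
Nothing is assumed about the tails of the auxiliary distribution. Theorem~\ref{th:example} constructs a sampler in this class with $e_n = O\{(n \log n)^{-(m-s)/2}\}$. The lower bound is therefore sharp, and well-tuned tempering is within a power of $\log n$ of it.

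\subsection{Related works}

Importance tempering was studied by Jennison~\cite{jennison}, Gramacy et al.~\cite{gramacy}, and Zanella and Roberts~\cite{zanella}. The closest work to ours is~\cite{zhou}. Bertazzi and Vasdekis~\cite{bertazzi} give conditions for geometric and uniform ergodicity of general time-changed processes, together with a central limit theorem. Franks and Vihola~\cite{franks} compare the asymptotic variances of weighted and unweighted reversible samplers. These results concern convergence on the changed time scale or fluctuations of typical size, so they do not give the order of~\eqref{eq:en}.

For unweighted chains, Jarner and Roberts~\cite{jarner} obtained the polynomial rate $m/2$ for the convergence of RWM in total variation; see also~\cite{liu}. Lower bounds for slowly mixing chains are given by Andrieu et al.~\cite{andrieu}, and by Bre\v{s}ar et al.~\cite{bresar}, who bound the tails of excursion functionals from below under drift conditions. Deviation inequalities for subgeometric chains appear in~\cite{douc, locherbach, dedecker}. For standard RWM and bounded $f$, the order $n^{-m/2}$ is the one this theory suggests. Treating the numerator and denominator of~\eqref{eq:snis} separately, as averages of bounded functions, leads to the order $n^{-(m-u)/2}$. By Theorem~\ref{th:exact}, this is too large for every $u > 0$. We know of no earlier result that gives the order of~\eqref{eq:en} under tempering, or bounds it from below for arbitrary auxiliary distributions.

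Several of our tools are classical. We use regeneration~\cite{meyn}, a truncation argument of Fuk--Nagaev type~\cite{fuk}, and power Lyapunov functions as in~\cite{aim, jarner}. Our drift expansion adapts~\cite[Prop.~1]{zhou} to growing functions. The scale $\sqrt{n \log n}$ is that of the Carne--Varopoulos bound~\cite{carne, varopoulos}, and we derive the version we need from the forward--backward martingale decomposition of Lyons and Zheng~\cite{lyons}; compare~\cite{peyre}. Barlow and Perkins~\cite{barlow} showed that symmetric chains can move on this scale. In Theorem~\ref{th:example} we must also fit a prescribed target and control the weights.

\section{Analysis of the error probability}\label{sec:analysis}

\subsection{Theoretical set-up}

Let $\jb{y} = 1 \vee \|y\|$ and $\cB_R = \{y : \|y\| \le R\}$. We write $a \lesssim b$ if $a \le Cb$ for a constant $C$, and $a \asymp b$ if $a \lesssim b \lesssim a$. Constants may depend on the target, the sampler, $f$, $\epsilon$ and the initial state $x$. Estimates involving $n$ are meant for all sufficiently large $n$.

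\begin{assumption}\label{as:pi}
The density $\pi$ is positive and twice continuously differentiable. For some $\gamma > d$ and $\eta \in (0,1]$, as $\|y\| \to \infty$,
\begin{gather*}
y^\top \nabla \log \pi(y) = -\gamma + O(\|y\|^{-\eta}), \\
\|\nabla \log \pi(y)\| = O(\|y\|^{-1}), \qquad \|\nabla^2 \log \pi(y)\| = O(\|y\|^{-2}).
\end{gather*}
\end{assumption}

\begin{assumption}\label{as:kappa}
The density $\kappa$ is even and bounded away from zero near the origin, and $Z \sim \kappa$ satisfies $\E[ZZ^\top] = I_d$ and $\E\|Z\|^3 < \infty$.
\end{assumption}

Integration along rays shows that $\pi(y) \asymp \jb{y}^{-\gamma}$ under Assumption~\ref{as:pi}. Radial symmetry is not required. A $t$-distribution with $m$ degrees of freedom and any location and scale matrix satisfies the assumption with $\gamma = m + d$. Assumption~\ref{as:kappa} covers all proposals allowed in~\cite{zhou}.

\begin{definition}\label{def:f}
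Let $0 \le s < m$. A Borel function $f$ has \emph{growth $s$} if $|f(y)| \lesssim \jb{y}^s$. The pair $(f, \epsilon)$ is \emph{tail-sensitive of order $s$} if, in addition,
\[
\liminf_{\|y\| \to \infty} \frac{f(y) - \Pi(f) - \epsilon}{\|y\|^s} > 0.
\]
\end{definition}

For $s > 0$, the function $\|y\|^s$ is tail-sensitive with every $\epsilon > 0$. The indicator of $\cB_r^c$ is tail-sensitive of order $0$ whenever $\epsilon < \Pi(\cB_r)$.

\subsection{Exact rates for tempering}

Recall that $m = \gamma - d$ and $u = \gamma(1-\beta)$. Define
\begin{equation}\label{eq:rate}
\rho_n =
\begin{cases}
n^{-(m-s)/(s+2-u)}, & u < s, \\
n^{-(m-s)/2}, & s \le u < s+2, \\
n^{-(m-s)/2} \log n, & u = s+2, \\
n^{-(m+2-u)/2}, & u > s+2.
\end{cases}
\end{equation}

\begin{theorem}\label{th:exact}
Suppose Assumptions~\ref{as:pi} and~\ref{as:kappa} hold, and let $d/\gamma < \beta \le 1$, $0 \le s < m$, $\epsilon > 0$ and $x \in \bbR^d$. For importance-tempered RWM, $e_n \lesssim \rho_n$ whenever $f$ has growth $s$. If $(f,\epsilon)$ is tail-sensitive of order $s$, then $e_n \asymp \rho_n$.
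\end{theorem}

\begin{proof}
See Section~\ref{sec:pf-exact}.
\end{proof}

The four cases have a simple informal explanation. Set
\begin{equation}\label{eq:k-theta}
k = m + 2 - u > 2, \qquad \theta = s + 2 - u, \qquad \text{so that } k - \theta = m - s.
\end{equation}
An excursion from the center reaches radius $r$ with probability about $r^{-k}$. It then spends about $r^2$ iterations at that scale and adds about $r^\theta$ to the numerator of~\eqref{eq:snis}. If $\theta > 2$, an excursion to radius $n^{1/\theta}$ spoils the estimate whenever it starts, which gives $n \cdot n^{-k/\theta}$. If $0 < \theta \le 2$, the relevant excursion reaches radius $\sqrt n$ and is still in progress at time $n$. It outweighs the earlier samples if it starts within the first $n^{\theta/2}$ iterations, which gives $n^{\theta/2} \cdot n^{-k/2}$. In this regime, lowering $\beta$ makes long excursions more frequent and less influential, and the two effects cancel. When $\theta = 0$, every dyadic scale contributes equally, which produces the logarithm. When $\theta < 0$, the cancellation stops. An excursion that starts in the first few iterations preserves an early error, however small its own weight is, and this has probability about $n^{-k/2}$.

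Taking $s = 0$ and noting that $u - 2 = \gamma(\beta^* - \beta)$ gives the following comparison with standard RWM.

\begin{corollary}\label{co:price}
In the setting of Theorem~\ref{th:exact}, let $(f, \epsilon)$ be tail-sensitive of order $0$, and write $e_n(\beta)$ for the error probability at inverse temperature $\beta \in (d/\gamma, 1]$. Then
\[
\frac{e_n(\beta)}{e_n(1)} \asymp
\begin{cases}
n^{\gamma(\beta^* - \beta)/2}, & \beta < \beta^*, \\
\log n, & \beta = \beta^*, \\
1, & \beta > \beta^*.
\end{cases}
\]
In particular, by~\cite[Thm.~1]{zhou}, for the standard $t$-distribution with $m > 2$ and Gaussian proposals, this ratio grows polynomially if and only if $(Y_t)_{t \ge 0}$ is uniformly ergodic.
\end{corollary}

\begin{remark}
Take $m = 5$, as in the second experiment of~\cite{zhou}. For a tail probability, $e_n$ has order $n^{-5/2}$ under standard RWM and order $n^{-5/4}$ at the smallest $\beta$ used there, for which $u = 9/2$. For $f(y) = \|y\|^2$, tempering improves the order from $n^{-3/4}$ to $n^{-3/2}$ when $2 \le u < 4$. The optimal ranges $[0,2)$ and $[2,4)$ for these two functions are disjoint, but $\beta = \beta^*$ is within a factor $\log n$ of the best temperature for both.
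\end{remark}

The weight collected early in a run protects the estimator against later excursions. A burn-in period removes that protection.

\begin{corollary}\label{co:burn}
In the setting of Corollary~\ref{co:price}, let $e_n'$ be the error probability when the sums in~\eqref{eq:snis} run over $n < i \le 2n$. Then $e_n' \asymp n^{-(m-u)/2}$.
\end{corollary}

\begin{proof}
See Section~\ref{sec:pf-burn}.
\end{proof}

With this burn-in, every $\beta < 1$ is polynomially worse than standard RWM, and $e_n' \asymp n e_n$ in the range~\eqref{eq:window}. If also $m \le 4$, then $n e_n' \to \infty$ throughout that range, so the mean squared error is not $O(1/n)$ although $f$ is bounded.

\subsection{Limits of general importance weighting}

We now let both the auxiliary distribution and the transition kernel vary.

\begin{definition}\label{def:local}
A \emph{local reversible sampler} for $\Pi$ consists of a probability distribution $Q$ with a positive density on $\bbR^d$, a $Q$-reversible Markov kernel $\cT$, and the weight $w = \dd\Pi/\dd Q > 0$, subject to the following conditions.
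\begin{enumerate}
\item[(L1)] $\bar\sigma^2 \coloneqq \sup_y \int \|z - y\|^2 \, \cT(y, \dd z) < \infty$.
\item[(L2)] The weight $w$ is bounded on every ball.
\item[(L3)] For every $R > 0$ there are an integer $b \ge 1$ and $c > 0$ such that $\cT^b(y, \cdot) \ge c \, Q(\cdot \cap \cB_R)$ for all $y \in \cB_R$.
\end{enumerate}
Its estimator and error probability are given by~\eqref{eq:snis} and~\eqref{eq:en}, with this weight and a chain with kernel $\cT$.
\end{definition}

Under Assumptions~\ref{as:pi} and~\ref{as:kappa}, RWM for any continuous positive auxiliary density is such a sampler. Indeed, on a given ball its kernel dominates a multiple of Lebesgue measure on $\{z : \|z - y\| < \delta\}$ for some $\delta > 0$, and iterating this bound gives (L3); compare~\cite{roberts}. The Metropolis-adjusted Langevin algorithm for $\pi_\beta$ is another example. The sampler may depend on $f$ and $\epsilon$, but not on $n$.

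\begin{theorem}\label{th:lower}
Suppose $\pi(y) \asymp \jb{y}^{-m-d}$ with $m > 0$, and let $(f, \epsilon)$ be tail-sensitive of order $s \in [0,m)$. For every local reversible sampler and every initial state,
\[
\limsup_{n \to \infty} \, (n \log n)^{(m-s)/2} e_n > 0.
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:pf-lower}.
\end{proof}

The bound has the order of $\int \|y\|^s \, \Pi(\dd y)$ over $\|y\| > \sqrt{n \log n}$. This integral tends to zero, so an error of fixed size does not come from overlooking that region. It comes from the rare runs that make a long or heavily weighted excursion. The proof shows that if $e_n$ is small, then most of the tail of the integral is carried by excursions that are both short and light. Lightness bounds $Q$ from below, by a power of $n$, on the points they visit. Reversibility then limits the speed at which the chain can return from those points, which contradicts shortness.

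\begin{theorem}\label{th:example}
Suppose $\pi(y) \asymp \jb{y}^{-m-d}$ with $m > 0$, and let $0 \le s < m$. There is a local reversible sampler with bounded weights and jumps of length at most $5$ such that
\[
e_n \lesssim (n \log n)^{-(m-s)/2}
\]
for every $f$ of growth $s$, every $\epsilon > 0$ and every initial state.
\end{theorem}

\begin{proof}
See Section~\ref{sec:pf-example}.
\end{proof}

The construction joins each dyadic shell, of radius about $\ell$, to the center by its own thin corridor. An inward drift of order $(\log \ell)/\ell$ cuts the return time from $\ell^2$ to about $\ell^2/\log \ell$, while changing the weights by only a small power of $\ell$. The sampler serves to establish sharpness and is not intended for practical use.

\section{Concluding remarks}

For tail-sensitive functions, the effect of tempering on the error probability depends on the growth of the function. When $s > 0$, a suitable temperature reaches the best exponent available to any local reversible sampler. When $s = 0$, standard RWM already has that exponent, and the temperatures in~\eqref{eq:window} lose it. This is compatible with the variance reductions observed in~\cite{zhou}, because a central limit theorem does not register events of vanishing probability. It also supports the advice given there to stay close to $\beta^*$: the exponent lost below $\beta^*$ is exactly $\gamma(\beta^* - \beta)/2$.

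Our results concern a single run, with the dimension and the tolerance fixed. They do not apply to a median of independent runs, and the lower bounds do not cover functions such as $f(y) = y_1$ that take both signs in the tails. Theorem~\ref{th:lower} is a statement about infinitely many $n$, whereas Theorem~\ref{th:exact} holds for all large $n$. Nonreversible chains and proposals with infinite variance fall outside Definition~\ref{def:local}. Both can accelerate convergence in total variation~\cite{jarner, liu}, and we leave their weighted error probabilities open.

\section*{Supplementary material}
All remaining proofs are given in the supplement that follows the references.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\begin{center}
{\Large Supplement to ``Sharp error probabilities of importance-tempered MCMC with heavy-tailed targets''}
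\end{center}

\section{Proofs}

Put $g_\pm = w \{ \pm [f - \Pi(f)] - \epsilon \}$, so that $Q(g_\pm) = -\epsilon$. For a function $g$, let $S_n = \sum_{i=1}^n g(X_i)$. The estimator errs by more than $\epsilon$ exactly when $S_n > 0$ for $g = g_+$ or for $g = g_-$. Sections~\ref{sec:excursion} and~\ref{sec:regen} give general lower and upper bounds for $\bbP_x(S_n > 0)$, which are then applied to the three theorems. A dyadic number means an element of $\{1, 2, 4, \dots\}$.

\subsection{A lower bound from one excursion}\label{sec:excursion}

In this subsection the sampler is any local reversible sampler, $\pi(y) \asymp \jb{y}^{-m-d}$, and $(f, \epsilon)$ is tail-sensitive of order $s$. Fix any ball $\cB = \cB_R$ that contains $x$ and outside which $f - \Pi(f) - \epsilon \gtrsim \|y\|^s$. By (L2), $g_+$ is bounded on $\cB$. Let $g$ be a positive multiple of $g_+$ such that $g \ge -1$ everywhere. Then $g > 0$ on $\cB^c$, and
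\begin{equation}\label{eq:mu}
\mu(\dd y) \coloneqq \ind_{\cB^c}(y) g(y) \, Q(\dd y) \asymp \ind_{\cB^c}(y) \|y\|^{s-m-d} \, \dd y
\end{equation}
is a finite measure. Define
\[
\tau = \inf\{i \ge 1 : X_i \in \cB\}, \qquad G_t = \sum_{1 \le i \le t, \ i < \tau} g(X_i), \qquad G = G_\infty.
\]
Let $\sN = \int_{\cB} \bbP_y(\cdot) \, Q(\dd y)$, and write $\sN[\,\cdot\,]$ for integration against this finite measure on paths.

By (L3) the chain is $Q$-irreducible. It has an invariant probability, so $\tau < \infty$ almost surely from $Q$-almost every point~\cite[Chaps.~9--10]{meyn}. Reversibility has two consequences. First, under $\sN$ the excursion $(X_0, \dots, X_\tau)$ has the same law as its reversal. Second, reversing the first $i \ge 1$ steps shows that, for any path functional $\Phi \ge 0$,
\begin{equation}\label{eq:reverse}
\sN\bigl[ \Phi(X_i, X_{i+1}, \dots); \ i < \tau \bigr] = \int_{\cB^c} \bbP_y(\tau = i) \, \E_y[\Phi] \, Q(\dd y).
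\end{equation}
In particular, $\sN[G] = \mu(\bbR^d) < \infty$.

\begin{proposition}\label{pr:lower}
There is an integer $n_0$ such that
\[
e_{n + n_0} \gtrsim \sN\bigl[ G_{3n/4} \wedge n; \ \tau > n \bigr] + n \, \sN( G_{3n/4} \ge n ).
\]
\end{proposition}

\begin{proof}
\textit{Step 1: Creating an initial error.}
By (L1), $\cT(y, \cB^c) \ge 1/2$ for large $\|y\|$, so $\bbP_Q(X_0, X_1 \in \cB^c) > 0$. The sets $D = \{y \in \cB_{R'} \setminus \cB : g(y) \ge 1/R'\}$ increase to $\cB^c$ as $R' \to \infty$. Fix $R'$ with $\bbP_Q(X_0, X_1 \in D) > 0$. The operator $\ind_D \cT \ind_D$ is self-adjoint on $L^2(Q)$ and does not annihilate $\ind_D$, so none of its powers does. Hence $\bbP_Q(X_0, \dots, X_j \in D) > 0$ for every $j$.

Let $b'$ be the integer in (L3) for $\cB_{R'}$, choose $j > 2b'R'$, and put $n_0 = 2b' + j$. The event $\{X_{b'}, \dots, X_{b'+j} \in D\}$ has positive $\bbP_x$-probability. On this event $S_{n_0} \ge j/R' - 2b' > 0$, and by (L3) the conditional law of $X_{n_0}$ dominates a multiple of $Q(\cdot \cap \cB)$. Therefore
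\begin{equation}\label{eq:start}
e_{n+n_0} \ge \bbP_x(S_{n+n_0} > 0) \gtrsim \sN(S_n \ge 0).
\end{equation}

\medskip\noindent
\textit{Step 2: Long excursions.}
Let $b, c$ be as in (L3) for $\cB$. Applying (L3) twice, we may take $b$ even. If $j$ is a positive multiple of $b$ and $y \in \cB$, then
\[
\cT^j(y, \cB) \ge c \, \bigl\| \cT^{(j-b)/2} \ind_{\cB} \bigr\|_{L^2(Q)}^2 \ge c \, Q(\cB)^2 \eqqcolon c_1.
\]
By reversibility,
\begin{equation}\label{eq:renew}
\sN(X_j \in \dd y) = \cT^j(y, \cB) \, Q(\dd y) \ge c_1 Q(\dd y) \quad \text{on } \cB, \qquad j = 0, b, 2b, \dots.
\end{equation}
Let $I = \{0, b, 2b, \dots\} \cap [0, n/4]$. For $j \in I$, consider the event that $X_j \in \cB$ and the excursion starting at time $j$ has $\tau > n$ and $G_{3n/4} \ge j$. These events are disjoint. Each implies $S_n \ge 0$, since $S_j \ge -j$ and the remaining terms are positive and sum to at least $j$. For $z \ge 0$, at least $(z \wedge n)/(4b)$ elements of $I$ lie in $[0, z]$. By~\eqref{eq:renew},
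\begin{equation}\label{eq:long}
\sN(S_n \ge 0) \ge \frac{c_1}{4b} \, \sN\bigl[ G_{3n/4} \wedge n; \ \tau > n \bigr].
\end{equation}

\medskip\noindent
\textit{Step 3: Heavy excursions.}
Call a time $j$ heavy if $X_j \in \cB$ and the excursion starting at $j$ has $G_{3n/4} \ge n$. Let $M$ count the heavy times in $[0, n/4]$. Since $g \ge -1$, the event $\{M \ge 1\}$ implies $S_n \ge 0$. With $h_n = \sN(G_{3n/4} \ge n)$, we obtain from~\eqref{eq:renew}, stationarity and Markov's inequality that
\begin{equation}\label{eq:M}
\frac{c_1 n h_n}{4b} \le \sN[M] \le \E_Q[M] \le (n/4 + 1) h_n \le 2 \, \sN[G].
\end{equation}
Let $\bar M = \sup_{y \in \cB} \E_y[M]$, which is finite. By the strong Markov property, $\E_z[M] \le \bar M$ also for $z \notin \cB$. For $y \in \cB$, (L3) gives
\[
\E_y[M] \le b + \int \E_z[M] \, \cT^b(y, \dd z) \le b + c \, \sN[M] + \{1 - c \, Q(\cB)\} \bar M.
\]
Together with~\eqref{eq:M}, this bounds $\bar M$ uniformly in $n$. The end of the first heavy excursion is a stopping time, and the strong Markov property at that time yields $\sN[M] \le (1 + \bar M) \, \sN(M \ge 1)$. Thus $\sN(S_n \ge 0) \gtrsim n h_n$. Combining this with~\eqref{eq:start} and~\eqref{eq:long} proves the claim.
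\end{proof}

\subsection{An upper bound from regeneration}\label{sec:regen}

We begin with a standard truncation estimate of Fuk--Nagaev type.

\begin{lemma}\label{lm:trunc}
Let $\xi_1, \xi_2, \dots$ be i.i.d.\ with $\E \xi_1 < 0$ and $\E |\xi_1|^q < \infty$ for some $q \in (1,2]$. For every $A > 0$ there is $c > 0$ such that, for $L \ge 1$,
\[
\bbP\Bigl( \sum_{i \le j} (\xi_i \wedge cL) \ge 0 \text{ for some } j \ge L \Bigr) \lesssim L^{-A}.
\]
\end{lemma}

\begin{proof}
Write $\E \xi_1 = -2\delta$, put $\lambda = A \log L/(\delta L)$, and choose $c < \delta(q-1)/A$. Since $e^z \le 1 + z + |z|^q e^{z \vee 0}$ for real $z$, we have for large $L$
\[
\E e^{\lambda (\xi_1 \wedge cL)} \le 1 - 2\delta\lambda + \lambda^q L^{cA/\delta} \, \E|\xi_1|^q \le e^{-\delta\lambda}.
\]
So $\exp\{\lambda \sum_{i \le j} (\xi_i \wedge cL) + \delta \lambda j\}$ is a supermartingale started at $1$. On the stated event it reaches $e^{\delta\lambda L} = L^A$, which has probability at most $L^{-A}$.
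\end{proof}

\begin{proposition}\label{pr:upper}
Suppose the path $(X_i)_{i \ge 0}$ splits into independent consecutive tours, numbered $0, 1, 2, \dots$, of which all but tour $0$ are identically distributed. Let $N_i \ge 1$ be the length of tour $i$, and let $\xi_i$ and $H_i$ be the sums of $g$ and $|g|$ over it. Assume $\E \xi_1 < 0$ and, for some $a_1, a_2 > 1$,
\[
\bbP(N_i > t) \lesssim t^{-a_1}, \qquad \bbP(H_i > t) \lesssim t^{-a_2}, \qquad i = 0, 1.
\]
Then there is $c > 0$ such that
\begin{equation}\label{eq:upper}
\bbP(S_n > 0) \lesssim \E[H_1; \ N_1 > cn] + n^{1-a_2} + n^{-a_1} \sum_{L \le n, \ L \text{ dyadic}} L^{2-a_2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $J$ be the index of the tour containing time $n$, and let $\delta = -\E\xi_1/8$. For dyadic $L$, put $F_L = \{S_n > 0, \ L \le J < 2L\}$. For $1 \le i < 2L$, define
\[
D_{L,i} = \Bigl\{ \max_{0 \le j < 2L, \ j \ne i} H_j > \delta L \Bigr\} \cup \Bigl\{ \max_{L \le j < 2L} \ \sum_{1 \le l \le j, \ l \ne i} \xi_l \ge -3\delta L \Bigr\}.
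\]
This event is independent of tour $i$. When $L \ge 2$, each sum in its definition has at least $L/2$ terms. If such a sum is at least $-3\delta L$, the corresponding sum of the variables $\xi_l + 6\delta$ is nonnegative. These variables have negative mean. Lemma~\ref{lm:trunc}, applied with $L/2$ in place of $L$, and a union bound over the terms exceeding a small multiple of $L$ give
\begin{equation}\label{eq:D}
\bbP(D_{L,i}) \lesssim L^{1-a_2}.
\end{equation}
On $F_L$ we have $0 < S_n \le H_0 + \sum_{l=1}^J \xi_l + H_J$. The right side is negative if $D_{L,i}$ fails and $H_i \le \delta L$. Hence, for every $1 \le i < 2L$,
\begin{equation}\label{eq:F}
F_L \subset D_{L,i} \cup \{H_i > \delta L\}.
\end{equation}
In particular, $\bbP(F_L) \lesssim L^{1-a_2}$. With $c_2 = 1/(10 \, \E N_1)$, the values $L > c_2 n$ therefore contribute $O(n^{1-a_2})$. The event $\{N_0 > n/2\}$, which contains $\{J = 0\}$, contributes $O(n^{-a_1})$.

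In the remaining case, $N_1 + \dots + N_J \ge n/2$ and $J < L' \coloneqq \lceil 2c_2 n \rceil$. If none of $N_1, \dots, N_J$ exceeds $c'L'$, then
\[
\sum_{i=1}^{L'} (N_i \wedge c'L') \ge n/2 \ge 2L' \, \E N_1.
\]
By Lemma~\ref{lm:trunc} applied to $N_i - 2\E N_1$, this has probability $O(n^{-a_1})$ for a suitable $c' > 0$. Otherwise $N_i > cn$ for some $1 \le i \le J$, where $c = 2c_2c'$. By~\eqref{eq:D}, \eqref{eq:F} and independence, this last case contributes at most
\[
\sum_{L \le n} \sum_{i=1}^{2L-1} \bbP(F_L, \ N_i > cn) \lesssim \sum_{L \le n} L \bigl\{ \bbP(N_1 > cn, \ H_1 > \delta L) + n^{-a_1} L^{1-a_2} \bigr\},
\]
where $L$ is dyadic. Since $\sum_L L \, \ind\{H_1 > \delta L\} \le 2H_1/\delta$, the bound~\eqref{eq:upper} follows.
\end{proof}

In both applications the tours are regeneration cycles of a $Q$-irreducible chain with invariant probability $Q$. We will use the usual occupation formula~\cite[Chap.~10]{meyn}: for nonnegative or $Q$-integrable $h$,
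\begin{equation}\label{eq:kac}
\E\Bigl[ \sum_{i \in \text{tour } 1} h(X_i) \Bigr] = \E[N_1] \, Q(h), \qquad \E[N_1] < \infty.
\end{equation}
It shows that $\E\xi_1 < 0$ for $g = g_\pm$.

\subsection{Drift conditions and return times for the tempered chain}\label{sec:drift}

Here Assumptions~\ref{as:pi} and~\ref{as:kappa} hold, $Q = \Pi_\beta$, and $\cT$ is the RWM kernel. Recall from~\eqref{eq:k-theta} that $k = \beta\gamma - d + 2 > 2$.

\begin{lemma}\label{lm:drift}
Let $V_a(y) = \|y\|^a$ with $0 < a \le k+2$. Then $\cT V_a \lesssim 1 + V_a$, and as $\|y\| \to \infty$,
\[
(\cT V_a - V_a)(y) = \frac{\sigma^2}{2} a(a-k) \|y\|^{a-2} + O(\|y\|^{a-2-\eta}).
\]
\end{lemma}

\begin{proof}
Write $h = \sigma Z$ and $\alpha(y,h) = 1 \wedge \{\pi(y+h)/\pi(y)\}^\beta$. We have $\alpha(y,h) \lesssim 1 \wedge (\jb{y}/\jb{y+h})^{\beta\gamma}$ and $a - \beta\gamma \le 4 - d \le 3$. Considering the cases $\jb{y+h} \le \jb{y}$ and $\jb{y+h} > \jb{y}$ separately gives
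\[
V_a(y+h) \, \alpha(y,h) \lesssim \jb{y}^a (1 + \|h\|/\jb{y})^3.
\]
This proves the first claim. With $r = \|y\|$ large, it also shows that the event $\{\|h\| > r/2\}$ contributes $O(r^{a-3})$ to the drift.

On $\{\|h\| \le r/2\}$, put $D = \beta h^\top \nabla \log\pi(y)$. Assumption~\ref{as:pi} gives $|D| \lesssim \|h\|/r$ and $\alpha(y,h) = 1 + (D \wedge 0) + O(\|h\|^2/r^2)$. By Taylor's theorem,
\begin{multline*}
\{V_a(y+h) - V_a(y)\} \alpha(y,h) \\
= h^\top \nabla V_a(y) + (D \wedge 0) \, h^\top \nabla V_a(y) + \tfrac12 h^\top \nabla^2 V_a(y) h + O(r^{a-3}\|h\|^3).
\end{multline*}
Averaging over $\pm h$ removes the first term and replaces $D \wedge 0$ by $D/2$. Extending the expectation of the two quadratic terms to all $h$ costs $O(r^{a-3})$. The drift is thus
\[
\frac{\sigma^2}{2} a r^{a-2} \bigl\{ d + a - 2 + \beta y^\top \nabla\log\pi(y) \bigr\} + O(r^{a-3}),
\]
and Assumption~\ref{as:pi} completes the proof.
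\end{proof}

Let $V_\pm = V_k \pm V_{k-\eta/2}$. The drift of $V_{k - \eta/2}$ is negative of order $\|y\|^{k-2-\eta/2}$, so it dominates that of $V_k$. We may therefore take $R \ge 1$ so large that, outside $\cB = \cB_R$,
\begin{equation}\label{eq:drifts}
\cT V_2 \le V_2 - c, \qquad \cT V_+ \le V_+, \qquad \cT V_- \ge V_-, \qquad \cT V_{k+2} \le V_{k+2} + C V_k
\end{equation}
for some $c, C > 0$. As before, $\tau$ is the first positive time in $\cB$.

\begin{lemma}\label{lm:return}
For $y \notin \cB$, $\E_y \tau \lesssim \|y\|^2$. Moreover, there is $R_1 > R$ such that
\[
\bbP_y(\tau > n) \gtrsim \|y\|^k n^{-k/2} \qquad \text{whenever } R_1 \le \|y\| \le \sqrt n.
\]
\end{lemma}

\begin{proof}
The first claim follows from the drift of $V_2$. Let $m_i(a) = \E_y[\|X_i\|^a; \ \tau > i]$. Stopping $V_+(X_i)$ and $V_-(X_i)$ at $\tau$ gives $V_-(y) - R^k \le m_i(k) \le V_+(y)$. For $R_1$ large and $\|y\| \ge R_1$, it follows that $\|y\|^k/2 \le m_i(k) \le 2\|y\|^k$ for all $i$. The last inequality in~\eqref{eq:drifts} then yields
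\[
m_n(k+2) \le \|y\|^{k+2} + C \sum_{i<n} m_i(k) \lesssim n \|y\|^k
\]
when $\|y\| \le \sqrt n$. H\"older's inequality gives $m_n(k)^{k+2} \le \bbP_y(\tau > n)^2 \, m_n(k+2)^k$, and the second claim follows.
\end{proof}

Next we introduce regeneration. For a small ball $\cC \subset \cB$ centered at the origin, there is $\lambda_0 \in (0,1)$ such that $\cT(y, \cdot) \ge \lambda_0 \nu$ for $y \in \cC$, where $\nu = Q(\cdot \mid \cC)$. We realize each step from $\cC$ by drawing the next state from $\nu$ with probability $\lambda_0$, and from the residual distribution otherwise. Each draw of the first kind starts a new tour. Let $N \ge 1$ be the time at which the first new tour starts. Note that $\tau \le N$.

\begin{lemma}\label{lm:tour}
For $r \ge 1$, let $Z_r = \#\{0 \le i < N : r \le \jb{X_i} < 2r\}$. For each integer $j \ge 1$ and each $\vartheta > 0$, uniformly in $y \in \bbR^d$ and $r, t \ge 1$,
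\begin{gather}
\bbP_y\Bigl( \max_{i<N} \jb{X_i} \ge r \Bigr) \lesssim \jb{y}^k r^{-k}, \qquad \E_y[Z_r^j] \lesssim \jb{y}^k r^{2j-k}, \label{eq:shell} \\
\bbP_y\Bigl( \sum_{i<N} \jb{X_i}^{\vartheta-2} > t \Bigr) \lesssim \jb{y}^k t^{-k/\vartheta}. \label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
By (L3), from any point of $\cB$ the chain regenerates within $b+1$ steps with probability bounded below. The expected number of visits to $\cB$ before time $N$ is therefore bounded uniformly in $y$. Since $\cT V_2$ and $\cT V_+$ are bounded on $\cB$, Dynkin's formula, Fatou's lemma and~\eqref{eq:drifts} give $\E_y N \lesssim \jb{y}^2$ and $\E_y V_+(X_\varsigma) \lesssim \jb{y}^k$ for every stopping time $\varsigma \le N$. Stopping when $\jb{X_i}$ first reaches $r$ proves the first bound for $r > 1$, and the case $r = 1$ is trivial.

From any point with $\jb{y} < 2r$, the chain regenerates within $\lceil Cr^2 \rceil$ steps with probability at least $1/2$, for a suitable $C$. The strong Markov property gives $\bbP_y(Z_r > l \lceil Cr^2 \rceil) \le 2^{-l} \bbP_y(Z_r > 0)$ for all $y$ and all integers $l \ge 0$. This proves the second bound.

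For~\eqref{eq:tail}, let $r_0 = t^{1/\vartheta}$ and fix $j > k/\vartheta$. Outside an event of probability $O(\jb{y}^k r_0^{-k})$, the sum is at most a constant times $\sum_{r \le r_0} r^{\vartheta-2} Z_r$, where $r$ is dyadic. By Minkowski's inequality, the $L^j$ norm of the latter is
\[
\lesssim \jb{y}^{k/j} \sum_{r \le r_0} r^{\vartheta - k/j} \lesssim \jb{y}^{k/j} r_0^{\vartheta - k/j}.
\]
Markov's inequality gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}\label{sec:pf-exact}

\begin{proof}
In terms of~\eqref{eq:k-theta}, $\rho_n$ equals $n^{1-k/\theta}$ if $\theta > 2$, and
\begin{equation}\label{eq:rho-int}
\rho_n \asymp n^{-k/2} \int_1^{\sqrt n} r^{\theta-1} \, \dd r \qquad \text{if } \theta \le 2.
\end{equation}

\medskip\noindent
\textit{Step 1: Upper bound.}
Let $g$ be either of $g_\pm$. Then $|g(y)| \lesssim \jb{y}^{\theta-2}$. By~\eqref{eq:tail}, Proposition~\ref{pr:upper} applies with $a_1 = k/2$, and with $a_2 = k/\theta$ if $\theta > 0$. If $\theta \le 0$, we use $\vartheta = 1/2$ and take $a_2 = 2k$.

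The kernel $\cT'(y, \cdot) = \cT(y, \cdot) - \lambda_0 \ind_{\cC}(y) \nu$ is symmetric with respect to $Q$. On $\{N_1 = j+1\}$, the law of tour $1$ is
\[
\frac{\lambda_0}{Q(\cC)} \ind_{\cC}(y_0) \, Q(\dd y_0) \, \cT'(y_0, \dd y_1) \cdots \cT'(y_{j-1}, \dd y_j) \, \ind_{\cC}(y_j),
\]
which is invariant under reversal. If $N > t$ and $0 \le i < N$, then $i + 1 > t/2$ or $N - i > t/2$, and reversal exchanges these two conditions. By the Markov property, \eqref{eq:kac}, and~\eqref{eq:tail} with $\vartheta = 2$, we get for large $t$
\begin{align*}
\E[H_1; \ N_1 > t] &\le 2 \, \E[N_1] \int |g(y)| \, \bbP_y(N > t/2) \, Q(\dd y) \\
&\lesssim \int_1^\infty r^{\theta-k-1} (1 \wedge r^k t^{-k/2}) \, \dd r \lesssim t^{-k/2} \int_1^{\sqrt t} r^{\theta-1} \, \dd r.
\end{align*}
Thus the first term of~\eqref{eq:upper} is $O(\rho_n)$. For $\theta > 2$ this uses $(k-\theta)/2 > (k-\theta)/\theta$. The other two terms are also $O(\rho_n)$, as follows.
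\begin{itemize}
\item If $\theta \le 0$, the dyadic sum is bounded and $n^{1-2k} \le n^{-k/2}$.
\item If $0 < \theta \le 2$, then $1 - k/\theta \le -(k-\theta)/2$. Also $2 - k/\theta < 2 - 2/\theta \le \theta/2$, so the dyadic sum is $O(n^{\theta/2})$.
\item If $\theta > 2$, the second term equals $\rho_n$. The number $1 + k/2 - k/\theta$ is positive and exceeds $2 - k/\theta$, so the dyadic sum is $O(n^{1+k/2-k/\theta})$.
\end{itemize}

\medskip\noindent
\textit{Step 2: Lower bound for $\theta \le 2$.}
Now let $(f,\epsilon)$ be tail-sensitive. Choose $\cB$ large enough for both Section~\ref{sec:excursion} and~\eqref{eq:drifts}, and let $g$ and $\mu$ be as in~\eqref{eq:mu}. Since $g$ is bounded, $G_{3n/4} \wedge n \gtrsim G_{3n/4}$. By~\eqref{eq:reverse},
\[
\sN[G_{3n/4}; \ \tau > n] \ge \int \bbP_y(\tau \le 3n/4) \, \bbP_y(\tau > n) \, \mu(\dd y).
\]
By Lemma~\ref{lm:return}, there is $\delta \in (0,1)$ such that for $R_1 \le \|y\| \le \delta\sqrt n$ the first factor is at least $1/2$ and the second is at least a multiple of $\|y\|^k n^{-k/2}$. Proposition~\ref{pr:lower}, \eqref{eq:mu} and~\eqref{eq:rho-int} give
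\[
e_{n+n_0} \gtrsim n^{-k/2} \int_{R_1}^{\delta\sqrt n} r^{\theta-1} \, \dd r \asymp \rho_n.
\]

\medskip\noindent
\textit{Step 3: Lower bound for $\theta > 2$.}
For $R_1 \le r \le \delta\sqrt n/2$, let $\Gamma$ be the part of $G_{3n/4}$ contributed by states with $r \le \|X_i\| < 2r$. By~\eqref{eq:reverse} and Lemma~\ref{lm:return}, $\sN[\Gamma] \gtrsim r^{\theta-k}$. Since $\tau \le N$, we have $\Gamma \lesssim r^{\theta-2} Z_r$, and~\eqref{eq:shell} gives
\[
\sN(\Gamma > 0) \lesssim r^{-k}, \qquad \sN[\Gamma^2] \lesssim r^{2\theta-k}.
\]
For a small constant $c > 0$, the event $\{\Gamma < c r^\theta\}$ therefore accounts for at most half of $\sN[\Gamma]$. By the Cauchy--Schwarz inequality,
\[
\sN(\Gamma \ge c r^\theta) \ge \frac{\sN[\Gamma]^2}{4 \, \sN[\Gamma^2]} \gtrsim r^{-k}.
\]
Take $r = (n/c)^{1/\theta}$, which is admissible for large $n$ because $\theta > 2$. Then $\sN(G_{3n/4} \ge n) \gtrsim n^{-k/\theta}$, and Proposition~\ref{pr:lower} gives $e_{n+n_0} \gtrsim \rho_n$. Since $\rho_{n+n_0} \asymp \rho_n$, the proof is complete.
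\end{proof}

\subsection{Proof of Corollary~\ref{co:burn}}\label{sec:pf-burn}

\begin{proof}
Let $g$ be either of $g_\pm$, which are now bounded. If $S_{2n} - S_n > 0$, then $S_n/n$ or $S_{2n}/(2n)$ differs from $\Pi_\beta(g) = -\epsilon$ by more than $\epsilon/3$. The density $\pi_\beta$ satisfies Assumption~\ref{as:pi} with $\beta\gamma$ in place of $\gamma$, and $\beta\gamma - d = m - u$. Theorem~\ref{th:exact}, applied to standard RWM with target $\pi_\beta$ and $s = 0$, gives $e_n' \lesssim n^{-(m-u)/2}$.

For the lower bound, take $\cB$ as in Step~2 above. The estimator errs by more than $\epsilon$ if the chain avoids $\cB$ during $(n, 2n]$. By (L3) and~\eqref{eq:renew}, $\bbP_x(X_j \in \dd y) \gtrsim Q(\dd y)$ on $\cB$, uniformly over positive multiples $j$ of $b$. For such $j \le n$, consider the event that $X_j \in \cB$ and the next visit to $\cB$ is more than $2n$ steps later. These events are disjoint, so $e_n' \gtrsim n \, \sN(\tau > 2n)$.

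Let $A = \{y : R_1 \le \|y\| \le 2R_1\}$, and fix $i$ with $\int_A \bbP_y(\tau = i) \, Q(\dd y) > 0$. By~\eqref{eq:reverse} and Lemma~\ref{lm:return},
\[
\sN(\tau > 2n) \ge \int_A \bbP_y(\tau = i) \, \bbP_y(\tau > 2n) \, Q(\dd y) \gtrsim n^{-k/2}.
\]
Finally, $1 - k/2 = -(m-u)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:pf-lower}

We first prove a bound of Carne--Varopoulos type that needs only second moments of the jumps. It uses Freedman's inequality~\cite{freedman}: if a martingale starts at $0$, has increments bounded in absolute value by $K$, and has total conditional variance at most $V$, then its maximum reaches $z > 0$ with probability at most $\exp[-z^2/\{2(V + Kz)\}]$.

\begin{lemma}\label{lm:speed}
Let $\cT$ be $Q$-reversible and satisfy {\rm (L1)}. For every $a > 0$ there is $K < \infty$ such that, for all large $n$ and every probability measure $\nu \le n^a Q$,
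\[
\bbP_\nu\Bigl( \max_{j \le n} \bigl| \|X_j\| - \|X_0\| \bigr| > K \sqrt{n \log n} \Bigr) \le \frac12.
\]
\end{lemma}

\begin{proof}
Put $h = \sqrt{n/\log n}$ and $z = \sqrt{n \log n}$, so that $hz = n$. Let $\Delta(y,y')$ be $\|y'\| - \|y\|$ clipped to $[-h,h]$. It is antisymmetric in its arguments. Let $D(y) = \int \Delta(y,y') \, \cT(y, \dd y')$, so that $|D| \le h \wedge \bar\sigma$. The martingale
\[
M_j = \sum_{i<j} \{\Delta(X_i, X_{i+1}) - D(X_i)\}
\]
has increments bounded by $2h$, each with conditional variance at most $\bar\sigma^2$. For a sufficiently large constant $A$,
\[
\bbP_Q\Bigl( \max_{j \le n} |M_j| \ge Az \Bigr) \le 2\exp\Bigl\{ -\frac{A^2 \log n}{2(\bar\sigma^2 + 2A)} \Bigr\} \le 2n^{-a-1}.
\]
Let $M^*$ be the same functional of the reversed path $(X_n, \dots, X_0)$. Under $\bbP_Q$ it obeys the same bound, and antisymmetry gives
\[
2 \sum_{i<j} \Delta(X_i, X_{i+1}) = M_j - (M_n^* - M_{n-j}^*) + D(X_0) - D(X_j).
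\]
Since $\bbP_\nu \le n^a \bbP_Q$, with $\bbP_\nu$-probability at least $1 - 4/n$ we have $|\sum_{i<j} \Delta(X_i, X_{i+1})| \le 2Az$ for all $j \le n$.

The total amount removed by clipping is at most $\sum_{i<n} \|X_{i+1} - X_i\|^2/h$. By (L1), its mean is at most $\bar\sigma^2 z$ under any initial law. It therefore exceeds $4\bar\sigma^2 z$ with probability at most $1/4$. Take $K = 2A + 4\bar\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Use the notation of Section~\ref{sec:excursion} and put $p = (m-s)/2$. Suppose, for a contradiction, that $e_n = o\{(n \log n)^{-p}\}$.

\medskip\noindent
\textit{Step 1: Long or heavy excursions carry little mass.}
Let $U = \tau \vee (G/2)$ and $E_n = \{n < U \le 3n/2\}$. Both $G$ and $E_n$ are invariant under reversal of the excursion. On $E_n$, every $1 \le i < \tau$ satisfies $i \le 3n/4$ or $\tau - i \le 3n/4$. So $G_{3n/4} \ge G/2$ holds for the excursion or for its reversal, and
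\[
\sN[G; \ E_n] \le 2 \, \sN[G; \ E_n, \ G_{3n/4} \ge G/2].
\]
On the last event $G \le 3n$. If $\tau > n$, then $G \le 3(G_{3n/4} \wedge n)$. Otherwise $G > 2n$, and hence $G_{3n/4} \ge n$. Proposition~\ref{pr:lower} now gives $\sN[G; E_n] \lesssim e_{n+n_0}$. Summing along the sequence obtained by iterating $n \mapsto \lfloor 3n/2 \rfloor$, we find
\begin{equation}\label{eq:U}
\sN[G; \ U > n] = o\{(n \log n)^{-p}\}.
\end{equation}
Summing~\eqref{eq:reverse} over $i$, with $\Phi = g(X_0) \ind\{g(X_0) > 2n\}$ and with $\Phi = g(X_0) \ind\{\tau > n\}$, gives
\begin{equation}\label{eq:two}
\mu(g > 2n) \le \sN[G; \ U > n], \qquad \int \bbP_y(\tau > n) \, \mu(\dd y) \le \sN[G; \ U > n].
\end{equation}

\medskip\noindent
\textit{Step 2: The remaining excursions are too fast.}
Let $K$ be given by Lemma~\ref{lm:speed} for $a = p+2$, and set
\[
A_n = \bigl\{ y : \|y\| > 2K\sqrt{n \log n}, \ g(y) \le 2n \bigr\}.
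\]
By~\eqref{eq:mu}, \eqref{eq:U} and the first bound in~\eqref{eq:two}, $\mu(A_n) \gtrsim (n \log n)^{-p}$. The probability measure $\nu_n = \mu(\cdot \cap A_n)/\mu(A_n)$ thus satisfies
\[
\frac{\dd \nu_n}{\dd Q} \le \frac{2n}{\mu(A_n)} \le n^{p+2}
\]
for large $n$. To reach $\cB$ from $A_n$, the radius must fall by more than $K\sqrt{n \log n}$. Lemma~\ref{lm:speed} therefore gives $\bbP_{\nu_n}(\tau > n) \ge 1/2$. But~\eqref{eq:U} and the second bound in~\eqref{eq:two} give $\bbP_{\nu_n}(\tau > n) \to 0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:example}}\label{sec:pf-example}

\begin{proof}
Put $p = (m-s)/2$ and $\zeta = (1 \wedge p)/2$. Throughout, $\ell$ ranges over $\{2, 4, 8, \dots\}$, and $v_\ell = \zeta \log \ell/(2\ell)$.

\medskip\noindent
\textit{Step 1: Construction.}
For each integer $j \ge 2$, partition $(j, j+1]$ into intervals $I_{\ell,j}$ indexed by $\ell > j/2$. The intervals with $\ell > j$ have length $e^{-\ell}$. The remaining one, for which $\ell \le j < 2\ell$, takes the rest and has length at least $1/2$. Define the cells
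\[
C_{\ell,j} = \{y : \|y\| \in I_{\ell,j}\}, \qquad 2 \le j < 2\ell.
\]
Their union over $j$ is called leg $\ell$, and $\cB_2$ is called the root. The root and the legs partition $\bbR^d$. Let $Q$ be uniform on the root and on each cell, with
\[
Q(\cB_2) = \tfrac12, \qquad Q(C_{\ell,j}) = q_{\ell,j} \coloneqq c_0 \, \ell^{-1-2p+2\zeta} e^{-j v_\ell}.
\]
Leg $\ell$ has mass $O(\ell^{-2p+2\zeta})$. These masses are summable, so $c_0$ can be chosen to make $Q$ a probability.

From $C_{\ell,j}$, the chain moves to $C_{\ell,j-1}$ with probability $1/3$, where $C_{\ell,1}$ means the root. If $j+1 < 2\ell$, it moves to $C_{\ell,j+1}$ with probability $e^{-v_\ell}/3$. Otherwise it stays put. From the root, it moves to $C_{\ell,2}$ with probability $2q_{\ell,2}/3$, and to the root with the remaining probability, which is at least $2/3$. A move that starts or ends in the root draws a uniform point of its destination. A move between two cells keeps the direction $y/\|y\|$ and draws the radius of a uniform point of the new cell.

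\medskip\noindent
\textit{Step 2: The sampler is local and reversible.}
Detailed balance follows from $q_{\ell,j} e^{-v_\ell} = q_{\ell,j+1}$ and $Q(\cB_2) \cdot 2q_{\ell,2}/3 = q_{\ell,2}/3$, because within a cell the direction is uniform and independent of the radius. All jumps have length at most $5$, which gives (L1).

It suffices to check (L3) for integers $R \ge 2$. From any point of $\cB_R$, the chain is in the root at time $R$ with probability at least $3^{-R}$. For a cell $C_{\ell,j} \subset \cB_R$, it can then wait and walk straight out, arriving at time $2R$. This has probability at least $3^{-R} q_{\ell,j}$, and the point of arrival is uniform in the cell. Waiting throughout covers the root. Hence $\cT^{2R}(y, \cdot) \ge 9^{-R} Q(\cdot \cap \cB_R)$ for $y \in \cB_R$.

On $C_{\ell,j}$ we have $w = \pi \, \mathrm{vol}(C_{\ell,j})/q_{\ell,j}$ and $q_{\ell,j} \ge c_0 \ell^{-1-2p+\zeta}$. For $y \in C_{\ell,j}$, the product $\jb{y}^s \pi(y) \, \mathrm{vol}(C_{\ell,j})$ is $O(\ell^{-1-2p})$ if $j \ge \ell$, and $O(\ell^{d-1} e^{-\ell})$ if $j < \ell$. Consequently,
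\begin{equation}\label{eq:leg}
w(y) \jb{y}^s \lesssim \ell^{-\zeta} \ \text{ on leg } \ell, \qquad \int_{\text{leg } \ell} \jb{y}^s \, \Pi(\dd y) \lesssim \ell^{-2p}.
\end{equation}
The weight is also bounded on the root, so it is bounded on $\bbR^d$. This gives (L2).

\medskip\noindent
\textit{Step 3: Estimates for one leg.}
Let $g$ be either of $g_\pm$, so that $|g(y)| \lesssim w(y) \jb{y}^s$. Start a new tour at every positive time at which the chain is in the root. Write $N = N_1$ and $H = H_1$, and let $\Lambda_\ell$ be the event that tour $1$ enters leg $\ell$. A tour enters at most one leg. If it enters none, then $N = 1$ and $H \lesssim 1$. Since $2\zeta \le 1$, we have $\bbP(\Lambda_\ell) \lesssim \ell^{-2p}$. By~\eqref{eq:kac} and~\eqref{eq:leg},
\begin{equation}\label{eq:leg-mean}
\E[N; \Lambda_\ell] \lesssim \ell^{-2p+2\zeta}, \qquad \E[H; \Lambda_\ell] \lesssim \ell^{-2p}, \qquad H \lesssim 1 + \ell^{-\zeta} N \ \text{ on } \Lambda_\ell.
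\end{equation}
Fix $\ell$ and let $W = e^{j v_\ell/2}$ on $C_{\ell,j}$ for $1 \le j < 2\ell$. On leg $\ell$,
\[
\frac{\cT W}{W} - 1 \le \frac{e^{-v_\ell/2} - 1}{3} + \frac{e^{-v_\ell}(e^{v_\ell/2} - 1)}{3} = -\frac{(1 - e^{-v_\ell/2})^2}{3}.
\]
The chain enters the leg at $j = 2$, where $W$ takes its least value on the leg. Hence there is $c > 0$, independent of $\ell$, such that for $t \ge 1$
\begin{equation}\label{eq:leg-tail}
\begin{split}
\bbP(N > t \mid \Lambda_\ell) &\lesssim \exp(-c t \ell^{-2} \log^2 \ell), \\
\E[N \ind\{N > t\} \mid \Lambda_\ell] &\lesssim (t + \ell^2) \exp(-c t \ell^{-2} \log^2 \ell).
\end{split}
\end{equation}

\medskip\noindent
\textit{Step 4: Summing over the legs.}
Let $t$ be large. By~\eqref{eq:leg-tail}, the legs with $\ell \le \sqrt t$ contribute $O(e^{-c' \log^2 t})$ to $\bbP(N > t)$, for some $c' > 0$. For the other legs we use Markov's inequality and~\eqref{eq:leg-mean}. This gives
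\[
\bbP(N > t) \lesssim t^{-a_1}, \qquad a_1 = 1 + p - \zeta > 1 \vee p.
\]
On $\Lambda_\ell$, the event $\{H > t\}$ forces $N \gtrsim t\ell^\zeta$. Splitting the legs at $\ell = t^{1/(2-\zeta)}$ in the same way gives
\[
\bbP(H > t) \lesssim t^{-a_2}, \qquad a_2 = 1 + \frac{2p}{2-\zeta} > 1 + p.
\]
Both bounds also hold for tour $0$. If $x$ is in the root, that tour differs in law from tour $1$ only in its first point. If $x$ is in a leg, then $N_0$ has an exponential tail and $H_0 \lesssim N_0$.

Finally, we split $\E[H; N > t]$ at $\ell = \delta\sqrt{t \log t}$, where $\delta > 0$. By~\eqref{eq:leg-mean}, the larger legs contribute $O\{(t \log t)^{-p}\}$. On the smaller legs $H \lesssim N$, and $t\ell^{-2} \log^2 \ell \ge (\log t)/(4\delta^2)$ for large $t$. By~\eqref{eq:leg-tail}, they contribute $O(t^{2 - c/(4\delta^2)})$. Choosing $\delta$ small, we obtain
\[
\E[H; \ N > t] \lesssim (t \log t)^{-p}.
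\]

Now apply Proposition~\ref{pr:upper}. The first term of~\eqref{eq:upper} is $O\{(n \log n)^{-p}\}$. The other two are together at most a constant times
\[
n^{1-a_2} + (n^{-a_1} + n^{2-a_1-a_2}) \log n.
\]
Each of $a_2 - 1$, $a_1$ and $a_1 + a_2 - 2$ is strictly larger than $p$. Therefore $e_n \lesssim (n \log n)^{-p}$.
\end{proof}

\end{document}
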